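# Minimax Distributional Off-Policy Evaluation with Quantile Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the return distribution of a target policy can be estimated from $N$ offline transitions when the states lie in $[0,1]^D$ and the return quantiles are $\beta$-Hölder. Kuang, Wang, Jiao and Zhou (2026) obtained the 1-Wasserstein rate $N^{-\beta/(2\beta+d)}$, with $d\ge D+1$, under coverage, Bellman completeness and a two-sided curvature condition on the quantile loss. We construct an estimator, Quantile Balancing Off-Policy Evaluation (QBOPE), whose $p$-Wasserstein error is
$$N^{-\min\{1/(2p),\ \beta/D\}}$$
up to logarithmic factors, simultaneously for all $p\ge1$. It requires the same coverage, weaker smoothness and no curvature. A matching lower bound shows that this exponent is minimax for every $p$, $\beta$ and $D$. In particular, the 1-Wasserstein exponent is $1/2$ exactly when $\beta\ge D/2$. We also determine the minimax exponents in a larger model whose quantiles may be discontinuous in the state.

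## 1 Introduction

Distributional off-policy evaluation (OPE) asks for the law of the discounted return of one policy, given transitions logged under another. This law determines the policy value and also the tail risks that matter in applications such as medical treatment.

For continuous states, Kuang et al. (2026) analyze DQPOPE, which fits a ReLU network to the conditional quantile process at each Bellman step. Their main result, Theorem 4.12, gives
$$\mathcal W_1(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta})\lesssim(\log N)^4N^{-\beta/(2\beta+d)}.\tag{1}$$
Here $\boldsymbol\eta^\pi$ is the return law under the initial distribution. The dimension $d$ counts all network inputs, including the quantile level, so $d\ge D+1$.

The exponent in (1) is that of nonparametric regression. However, $\boldsymbol\eta^\pi$ is an average over states, and averages can be easier to estimate. For the finite-horizon policy value, Wang et al. (2024) obtain the root-$N$ rate when $\beta>D$ and the data density is bounded above and below. Their analysis is linear, whereas smoothness of quantiles is a nonlinear restriction on a distribution. To our knowledge, the optimal rate for $\boldsymbol\eta^\pi$ under this restriction was unknown for every $p$. We make three contributions.

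- **A faster rate in every Wasserstein distance.** QBOPE attains the exponent $\min\{1/(2p),\beta/D\}$ (Theorem 4.9). This improves (1) by a power of $N$ for all $\beta$ and $D$.
- **Weaker conditions.** The curvature assumptions and the smoothness in the quantile level are removed, so returns may have atoms or gaps. Bellman completeness is replaced by two of its consequences (Proposition 4.5).
- **Minimax optimality.** No estimator has a better exponent (Theorem 4.11). In a larger model, which includes smooth rewards with smooth transition densities, the optimal exponent is $\min\{1/2,\beta/D\}/p$ (Theorems 4.10 and 4.11).

These are statistical results about a new estimator. We do not claim that DQPOPE attains these rates, or that QBOPE can be computed in polynomial time.

## 2 Problem Setup and Notations

**Notations.** For a finite measure $m$, write $m(f)=\int f\,dm$, $|m|$ for its mass, $m|_Q$ for its restriction to $Q$, and $f_\#m$ for its pushforward. For measures on $\mathbb R$ of equal mass, $\mathcal W_p^p$ is the minimum of $\int|y-y'|^p$ over couplings. It is subadditive under sums and mixtures. Also, $\mathcal W_1(m,m')$ is the supremum of $m(\phi)-m'(\phi)$ over 1-Lipschitz $\phi$.

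Let $\mathcal X=[0,1]^D\times\mathcal A$ with $\mathcal A$ finite, and let $\beta=j+r$ with $j\ge0$ an integer and $r\in(0,1]$. For $h:\mathcal X\to\mathbb R$, with derivatives taken in the state, put
$$\|h\|_\beta=\max_{|\mathbf i|\le j}\|\partial^{\mathbf i}h\|_\infty+\max_{|\mathbf i|=j}\ \sup_{a,\ s\ne\tilde s}\frac{|\partial^{\mathbf i}h(s,a)-\partial^{\mathbf i}h(\tilde s,a)|}{\|s-\tilde s\|_2^r}.$$
Let $\mathcal H=\{h:\|h\|_\beta\le1\}$, and set
$$\zeta=\beta/D,\qquad \alpha_p=\min\{1/(2p),\zeta\}.$$

**Markov decision processes.** At $x=(s,a)$, a reward $R\in[-1,1]$ and a next state $S'$ are drawn independently from unknown kernels. The target policy then draws $A'\sim\pi(\cdot|S')$. We write $P^\pi(\cdot|x)$ for the law of $X'=(S',A')$.

Fix $\gamma\in(0,1)$ and put $B=(1-\gamma)^{-1}$. The return $Z(x)=\sum_{t\ge0}\gamma^tR_t$ from $x$ has law $\eta^\pi(x)$. This kernel is the fixed point of the operator $\mathcal T^\pi$, where $(\mathcal T^\pi\eta)(x)$ is the law of $R+\gamma Y$ with $Y\sim\eta(X')$. For an initial state distribution $\rho$, let
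$$\nu_0=\rho\times\pi,\qquad \nu_t=\nu_0(P^\pi)^t,\qquad d^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_t .$$

**Off-policy evaluation.** We observe $N$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu$, where $\mu$ is the unknown discounted occupancy of a behavior policy. As in Kuang et al. (2026), $\rho$, $\pi$ and $\gamma$ are known, and the estimand is $\boldsymbol\eta^\pi=\int\eta^\pi(x)\,\nu_0(dx)$.

## 3 Quantile Balancing Off-Policy Evaluation (QBOPE)

### 3.1 Foundations and Implementation of QBOPE

QBOPE moves a population of particles forward in time. At each step it relocates them to logged state-action pairs, and they then follow the logged transitions.

The inputs are $\beta$, constants $\kappa,H,L\ge1$ from Section 4, and a confidence parameter $u\ge1$. Set
$$T=\lceil B\log N\rceil,\qquad n=\lfloor N/T\rfloor,\qquad k=\big\lceil\sqrt D\,(LT\log N)^{1/(\beta\wedge1)}\big\rceil,$$
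$$b_t=\lceil3\kappa B\gamma^{-t}\rceil,\qquad z_t=b_t/n,\qquad \ell_t=2H\gamma^{t-1}.$$
We assume throughout that $N\ge 8T\ge8$. Split the data into batches $\mathcal D_0,\dots,\mathcal D_{T-1}$ of size $n$.

**Particles and cells.** A particle is an atom of mass $1/n$ at $(g,x)\in\mathbb G\times\mathcal X$, where $\mathbb G=N^{-1}\mathbb Z\cap[-2B,2B]$. The coordinate $g$ records accumulated reward.

The partition $\mathcal P_t$ groups points by the interval $[j\gamma^t,(j+1)\gamma^t)$ containing $g$, the grid cube of side $1/k$ containing $s$, and the action. It has at most $M_t=6B\gamma^{-t}k^D|\mathcal A|$ cells. The anchor $g_Q$ of a cell $Q$ is the left endpoint of its interval.

**Discrepancy.** More generally, call a finite partition $\mathcal P$ *anchored at time $t$* if each cell $Q$ has a number $g_Q$ with $|g-g_Q|\le\ell_t$ on $Q$. Points may carry a label in addition to $(g,x)$.

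Let $\mathcal F$ consist of the functions given on each cell $Q$ by
$$f(g,x)=\phi_Q\Big(\tfrac12\big\{(g-g_Q)/\ell_t+h(x)\big\}\Big)\,q(x),\tag{2}$$
where $h,q\in\mathcal H$ and each $\phi_Q$ is 1-Lipschitz with $\phi_Q(0)=0$. Thus $|f|\le1$. For measures $m,m'$ that give equal mass to each cell, define
$$\mathsf d_p(m,m';\mathcal P)=\sup_{f\in\mathcal F}\Big\{\sum_{Q\in\mathcal P}\mathcal W_p^p\big(f_\#(m|_Q),f_\#(m'|_Q)\big)\Big\}^{1/p}.$$
With the constant $c_0$ of Lemma 4.6, the tolerances are
$$\varepsilon_t=c_0\sqrt{z_t(M_t+u)},\qquad \Delta_{t,p}=24\big\{\varepsilon_t+c_0z_t^{p\alpha_p}\log N\big\}^{1/p}.$$

**Admissible relocations.** Let $m_t$ be the collection of active particles at step $t$. A pair $(m',w)$ is *admissible* if the following hold.

1. $m'$ is a subcollection of $m_t$.
2. $w$ is a collection of particles $(g,x_i)$, each attached to an observation $i$ of $\mathcal D_t$, with at most $b_t$ particles per observation.
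3. $m'(Q)=w(Q)$ for all $Q\in\mathcal P_t$, and $\mathsf d_p(m',w;\mathcal P_t)\le\Delta_{t,p}$ for all $p\ge1$.

There are finitely many candidates, and the empty pair is admissible.

**Algorithm 1 (QBOPE).**

1. Form $m_0$ from $n$ particles $(0,x)$ with independent $x\sim\nu_0$.
2. For $t=0,\dots,T-1$:
   - Choose an admissible pair $(m_t',w_t)$ of largest mass, breaking ties in a fixed order.
   - Stop the particles of $m_t-m_t'$ permanently, keeping their values of $g$.
   - Draw $a_i'\sim\pi(\cdot|s_i')$ for each observation of $\mathcal D_t$.
   - Form $m_{t+1}$ by moving each particle $(g,x_i)$ of $w_t$ to $(g+[\gamma^tr_i],(s_i',a_i'))$. Here $[\cdot]$ rounds toward zero to $N^{-1}\mathbb Z$.
3. Output the empirical distribution $\widehat{\boldsymbol\eta}$ of $g$ over all $n$ particles, active or stopped.

Relocation stays within intervals of length $\gamma^t$, and the increment is at most $\gamma^t$ in absolute value. Hence $g$ never leaves $\mathbb G$.

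### 3.2 Advantages of Balancing over Quantile Regression

This subsection is informal.

**Accuracy only on average.** A regression step must learn the quantile function at each state. QBOPE only has to preserve the law of $g+\gamma^th(x)$ across the population, for every smooth $h$. Because $w_t$ is chosen without looking at the rewards or next states of $\mathcal D_t$, their noise averages out.

**No cost for the quantile level.** Each quantile of $\eta^\pi$ is one smooth function of the state. Balancing all smooth functions treats every level at once, however the quantiles depend on the level.

**Stability under partial coverage.** Particles can drift to states that the data do not cover. Forcing them back could multiply the error at every step. Stopping them keeps each relocation within a fixed tolerance, so the errors only add.

## 4 Theoretical Results

**Assumption 4.1 (Coverage).** $d^\pi\le\kappa\mu$.

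This is equivalent to Assumption 4.3 of Kuang et al. (2026); see Section F.1.

**Assumption 4.2 (Smooth returns).** There are a probability space $(\Omega,\Lambda)$ and jointly measurable functions $h_\omega(x)$, $q_\omega(x)$ with $\|h_\omega\|_\beta\le H$ and $\|q_\omega\|_\beta\le H$ such that
$$\eta^\pi(x)=\int q_\omega(x)\,\delta_{h_\omega(x)}\,\Lambda(d\omega)\qquad\text{for all }x.$$

We call the representation *unweighted* if $q_\omega\equiv1$. This holds whenever the quantile function $f^*$ of $\eta^\pi$ satisfies $\|f^*(\cdot,\tau)\|_\beta\le H$ for each level $\tau$: take $\omega=\tau$ uniform on $(0,1)$.

**Assumption 4.3 (Regular transitions).** At least one of the following holds.

(a) For all states $s,\tilde s$, actions $a$, Borel sets $E$ and numbers $A\ge e$,
$$P^\pi(E|s,a)\le A^{L\|s-\tilde s\|_2^{\beta\wedge1}}\big\{P^\pi(E|\tilde s,a)+1/A\big\}.$$

(b) $\|P^\pi v\|_\beta\le L\|v\|_\infty$ for all bounded Borel $v$.

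Condition (a) holds, for example, if the log transition density is uniformly $(\beta\wedge1)$-Hölder in the current state. Section F.3 gives examples for Assumptions 4.2 and 4.3.

Kuang et al. (2026, Assumption 4.4) require $\mathcal T^\pi$ to send network quantile functions, of size growing with $N$, to functions that are jointly Hölder in $(x,\tau)$. The next definition keeps only the smoothness in the state.

**Definition 4.4.** Fix $F\ge B$. A model is *state-complete* if, whenever the quantile function of $\eta$ is a ReLU network of any size bounded by $F$, the quantile function $f$ of $\mathcal T^\pi\eta$ satisfies $\|f(\cdot,\tau)\|_\beta\le H$ for all $\tau\in(0,1)$.

**Proposition 4.5.** A state-complete model satisfies Assumption 4.2 with an unweighted representation. It also satisfies Assumption 4.3(a) with $L=\max\{1,2\sqrt DH/(\gamma F)\}$.

### 4.1 Preliminary Results

Call a random measure *$z$-granular* if it is a finite sum of independent nonnegative random measures, each of mass at most $z$. Every deterministic finite measure is $z$-granular.

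**Lemma 4.6 (Uniform transport bound).** There is a constant $c_0\ge1$, depending only on $\beta,D,|\mathcal A|$, with the following property. Let $\mathcal P$ be anchored at time $t$ with at most $M_t$ cells. Let $m,m'$ be $z_t$-granular with the same mean, and suppose $|m|\le1$ surely. Then, with probability at least $1-e^{-u}$, both of the following hold.

(i) $\sum_{Q\in\mathcal P}(m(Q)-m'(Q))_+\le\varepsilon_t$.

(ii) If $\check m\le m$ and $\check m'\le m'$ satisfy $\check m(Q)=\check m'(Q)=m(Q)\wedge m'(Q)$ for every $Q$, then $\mathsf d_p(\check m,\check m';\mathcal P)\le\Delta_{t,p}$ for all $p\ge1$.

Let $\mathsf s_t=|m_t|-|m_t'|$ be the mass stopped at step $t$. Section C constructs an event $\mathcal E$, of probability at least $1-4(T+1)e^{-u}$, on which the next two lemmas hold.

**Lemma 4.7 (Error decomposition).** Under Assumption 4.2, on $\mathcal E$,
$$\mathcal W_p(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta})\le\frac{B+T}N+4H\sum_{t=0}^T\ell_t\Delta_{t,p}+B\sum_{t<T}\gamma^t\mathsf s_t^{1/p}$$
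for $p=1$. If the representation is unweighted, this holds for all $p\ge1$.

**Lemma 4.8 (Stopped mass).** Under Assumption 4.1, on $\mathcal E$, for all $t<T$,
$$\mathsf s_t\le2\varepsilon_t+\begin{cases}6\sum_{j<t}\varepsilon_j&\text{under Assumption 4.3(a)},\\[2pt] 4L\sum_{j<t}\Delta_{j,1}&\text{under Assumption 4.3(b)}.\end{cases}$$

### 4.2 Fast Rates in Wasserstein Distances

In this subsection, $C$ depends only on $\beta,D,|\mathcal A|,\gamma,\kappa,H,L$, and $c$ depends only on $\beta,D$. Neither depends on $p$.

**Theorem 4.9 (Main result).** Suppose Assumptions 4.1, 4.2 and 4.3(a) hold, with an unweighted representation. In particular, coverage and state-completeness suffice. Let $u\ge2\log N$. With probability at least $1-e^{-u/2}$, simultaneously for all $p\in[1,\infty)$,
$$\mathcal W_p(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta})\le C(\log N)^c\Big\{N^{-\beta/D}+(u/N)^{1/(2p)}\Big\}.\tag{3}$$

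Taking $u=2\log N$ gives the rate $N^{-\alpha_p}$ up to logarithms, with probability at least $1-1/N$. The table compares exponents. For $p>1$, the middle column uses (1) and the inequality $\mathcal W_p^p\lesssim\mathcal W_1$ for bounded laws.

| Setting | From (1), with $d=D+1$ | Theorem 4.9 |
|---|---|---|
| General | $\beta/\{p(2\beta+D+1)\}$ | $\min\{1/(2p),\beta/D\}$ |
| $D=4,\ \beta=2,\ p=1$ | $2/9$ | $1/2$ |
| $D=8,\ \beta=2,\ p=2$ | $1/13$ | $1/4$ |

Kuang et al. state (1) at a much higher confidence level, corresponding to $u\asymp(N/\log N)^{d/(2\beta+d)}$. At that level (3) recovers (1) up to logarithms.

**Theorem 4.10 (Weighted representations).** Suppose Assumptions 4.1–4.3 hold and $u\ge2\log N$. With probability at least $1-e^{-u/2}$, simultaneously for all $p\in[1,\infty)$,
$$\mathcal W_p(\boldsymbol\eta^\pi,\widehat{\boldsymbol\eta})\le C(\log N)^c\Big\{N^{-\beta/D}+\sqrt{u/N}\Big\}^{1/p}.$$

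The two theorems give the same rate at $p=1$. For $p>1$ and $\beta<D/2$, Theorem 4.9 is faster by a power of $N$.

### 4.3 Minimax Lower Bounds

We consider three classes of models.

- $\mathfrak M_1$ consists of the state-complete models satisfying Assumption 4.1.
- $\mathfrak M_2$ consists of the models satisfying Assumptions 4.1, 4.2, 4.3(a) and 4.3(b).
- $\mathfrak M_3$ consists of the models in $\mathfrak M_2$ whose return quantile function has $\beta$-Hölder norm at most $H$ jointly in $(s,\tau)$.

**Theorem 4.11.** Let $|\mathcal A|=3$ and $\kappa\ge2$, and let $H$ exceed a constant depending on $\beta,D,\gamma,F$. There are $\rho$, $\pi$ and $c'>0$ such that the following is true for all large $N$, all $p\ge1$ and every estimator $\widetilde{\boldsymbol\eta}$. Each inequality below has probability at least $1/4$ under some model in the indicated class:
$$\begin{aligned}
\mathfrak M_1:&\quad\mathcal W_p(\boldsymbol\eta^\pi,\widetilde{\boldsymbol\eta})\ge c'(\log N)^{-4}N^{-\alpha_p},\\
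\mathfrak M_2:&\quad\mathcal W_p(\boldsymbol\eta^\pi,\widetilde{\boldsymbol\eta})\ge c'(\log N)^{-4}N^{-\alpha_1/p},\\
\mathfrak M_3:&\quad\mathcal W_1(\boldsymbol\eta^\pi,\widetilde{\boldsymbol\eta})\ge c'(\log N)^{-4}N^{-\alpha_1}.
\end{aligned}$$

Thus the exponents of Theorems 4.9 and 4.10 are optimal. The third bound shows that smoothness in the quantile level does not improve the 1-Wasserstein exponent.

### 4.4 Estimating Policy Value and Tail Risk

For a law $\eta$ with quantile function $F_\eta^{-1}$, let $\mathrm{CVaR}_\tau(\eta)=\tau^{-1}\int_0^\tau F_\eta^{-1}$. The case $\tau=1$ is the mean.

**Proposition 4.12.** Under the conditions of Theorem 4.9 with $u=2\log N$, with probability at least $1-1/N$,
$$\big|\mathrm{CVaR}_\tau(\widehat{\boldsymbol\eta})-\mathrm{CVaR}_\tau(\boldsymbol\eta^\pi)\big|\le C(\log N)^c(\tau^2N)^{-\alpha_1}\qquad\text{for all }\tau\in(0,1].$$

At $\tau=1$ this improves the rate in Proposition 4.13 of Kuang et al. (2026). A 1-Wasserstein bound alone would give $\tau^{-1}N^{-\alpha_1}$, which is weaker in the tail when $\beta<D/2$.

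## 5 Conclusion

Under coverage and state-completeness, the minimax $p$-Wasserstein exponent for the off-policy return distribution is $\min\{1/(2p),\beta/D\}$. One estimator attains it for all $p$, with no condition on the return density. We have not optimized the logarithmic factors or the dependence on the horizon. A computationally efficient estimator with the same guarantee remains to be found.

# Supplementary Material

Section A discusses earlier work. Sections B–E contain the proofs, Section F treats the assumptions, and Section G states two standard lemmas.

## A Related Work

**Rates for OPE.** Kuang et al. (2026) is the closest work. Wu et al. (2023) and Hong et al. (2025) also analyze fitted distributional iterations through their one-step errors. Zhang et al. (2025) give $p$-Wasserstein bounds in tabular models.

For the finite-horizon value, Wang et al. (2024, Corollary 3.9) obtain $N^{-1/2}$ when $\beta>D$, and $N^{-\beta/(2D)}\log N$ when $D/2<\beta\le D$. They reach $N^{-1/2}$ in the latter range by assuming smooth density ratios. We assume no smoothness of $\mu$ or of any density ratio.

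**Sources of the method.** Assembling trajectories from logged transitions is due to Fonteneau et al. (2010); see also Giegrich et al. (2023). Those methods match nearest neighbors. Balancing a whole function class comes from causal inference (Kallus, 2020; Kong et al., 2023). Halting outside the data appears in Kidambi et al. (2020), and rejection sampling of logged transitions in Mandel et al. (2016).

**Sources of the proofs.** Section B combines chaining with the multiscale coupling of Dereich et al. (2013) and Weed and Bach (2019). Section E uses moment matching, as in Wu and Yang (2016). That technique has been applied to unknown designs by Zeng et al. (2024) and Aronow and Lopatto (2026).

What we add is the joint balancing of accumulated reward and state in every $\mathcal W_p$, the control of stopped mass under target-policy coverage, and the derivation of Assumption 4.3(a) from completeness.

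## B Proof of Lemma 4.6

Write $z=z_t\ge1/N$ and $M=M_t$. In this section $c$ denotes constants depending only on $\beta,D,|\mathcal A|$. If $z(M+u)\ge1$, both claims follow from $|m|\le1$ and $|f|\le1$. Assume therefore that $z(M+u)<1$.

*Step (i): Nested partitions.* Apply Lemma G.1 to $h$, $q$ and each $\phi_Q$ in (2). For each $j\ge1$ this gives an $8^{-j}$-net $\mathcal N_j\subset\mathcal F$ in the supremum norm with
$$\log|\mathcal N_j|\le c(M8^j+8^{j/\zeta}).$$
For $f\in\mathcal F$, let $f_j$ be a nearest element of $\mathcal N_j$ and put $l_j=\lfloor8^jf_j\rfloor$. Then
$$l_j-1\le8^jf<l_j+2.\tag{4}$$
Let $\mathcal P^j(f)$ refine $\mathcal P$ according to the values of $l_1,\dots,l_j$, with $\mathcal P^0(f)=\mathcal P$. On each cell of $\mathcal P^j(f)$, the oscillation of $f$ is at most $3\cdot8^{-j}$.

The label $l_j$ takes at most $3\cdot8^j$ values. Given $l_j$, (4) confines each earlier label to an interval of length at most $3+3/8$, and hence to four values. So $\mathcal P^j(f)$ has at most $M32^j$ cells.

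Let $\mathcal U_j$ consist of all unions of cells of $\mathcal P^j(f)$, as $f$ ranges over $\mathcal F$. The partition depends only on $(f_1,\dots,f_j)$. Therefore, for $j\ge0$,
$$v_j:=\log|\mathcal U_j|+u+j+2\le c(M32^j+8^{j/\zeta}+u).$$

*Step (ii): Concentration.* Apply Lemma G.2 to $m(U)$ and $m'(U)$, and take a union bound. With probability at least $1-4\sum_{j\ge0}e^{-u-j-2}\ge1-e^{-u}$,
$$|m(U)-m'(U)|\le2\big(\sqrt{2zv_j}+zv_j\big)\qquad\text{for all }j\ge0,\ U\in\mathcal U_j.$$
The case $j=0$ bounds both $\sum_Q(m(Q)-m'(Q))_+$ and $\sum_Q(m'(Q)-m(Q))_+$ by $c\sqrt{z(M+u)}$. This proves (i).

These two sums are the masses of $m-\check m$ and $m'-\check m'$. Hence
$$V_j:=\max_{U\in\mathcal U_j}|\check m(U)-\check m'(U)|\le c\sqrt{z(M32^j+8^{j/\zeta}+u)},\tag{5}$$
where we use $V_j\le1$ when $zv_j>1$.

*Step (iii): Coupling.* Let $J$ be the largest integer with $8^{-J}\ge z^\zeta$. Then $0\le J\le\zeta\log N$. Fix $f$. Match as much of $\check m$ and $\check m'$ as possible within the cells of $\mathcal P^J(f)$. Match the remainders within the cells of $\mathcal P^{J-1}(f)$, and continue down to $\mathcal P^0(f)$.

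After stage $j$, the mass matched within $Q\in\mathcal P^j(f)$ is $\check m(Q)\wedge\check m'(Q)$. The unmatched mass is therefore at most $V_j$, and it is zero after stage $0$. Matched points always share a cell of $\mathcal P$.

The cost $\int|f(y)-f(y')|^p$ of this coupling is at most
$$(3\cdot8^{-J})^p+\sum_{j=1}^J(3\cdot8^{1-j})^pV_j\le24^p\Big\{z^{\zeta p}+\sum_{j=1}^J8^{-jp}V_j\Big\}.$$
Since $\sqrt{32}<8$, the terms involving $M$ and $u$ in (5) contribute at most $c\sqrt{z(M+u)}$ to the last sum. For the remaining term and $j\le J$,
$$\sqrt z\,8^{-j(p-1/(2\zeta))}\le\max\{\sqrt z,z^{\zeta p}\}=z^{p\alpha_p}.$$
Thus the cost is at most $\Delta_{t,p}^p$ for a sufficiently large $c_0$, which does not depend on $p$. This proves (ii). ∎

## C Proof of Lemmas 4.7 and 4.8

### C.1 The Event $\mathcal E$

For $t\ge1$, let $\mathcal I_t$ be the information used by the algorithm up to and including the choice of $w_{t-1}$. Let $\mathcal I_0$ be trivial, and put $\bar m_t=\mathbb E[m_t|\mathcal I_t]$.

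The rewards and next states of $\mathcal D_{t-1}$ play no part in the choice of $w_{t-1}$. Hence $\bar m_t$ is the image of $w_{t-1}$ under the true transition
$$(g,x)\mapsto(g+[\gamma^{t-1}R],X').$$
Also, $\bar m_0=\delta_0\otimes\nu_0$.

Group the particles of $m_t$ by the observation they followed, using singletons when $t=0$. Given $\mathcal I_t$, the groups are independent and each has mass at most $z_t$. So $m_t$ is conditionally $z_t$-granular. All applications of Lemma 4.6 below are conditional on $\mathcal I_t$.

*Sampling error.* Lemma 4.6(i) gives, with probability at least $1-e^{-u}$,
$$\sum_{Q\in\mathcal P_t}(m_t(Q)-\bar m_t(Q))_+\le\varepsilon_t.\tag{6}$$

Next, label each particle by the cell $Q\in\mathcal P_{t-1}$ from which it departed. Let $\mathcal P_t^-$ be the partition by this label, with the same anchors. It is anchored at time $t$, because $|g-g_Q|\le2\gamma^{t-1}\le\ell_t$. For $t=0$, use one cell with anchor $0$.

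The labelled versions of $m_t$ and $\bar m_t$ give equal mass to each cell of $\mathcal P_t^-$. So Lemma 4.6(ii) gives, with probability at least $1-e^{-u}$,
$$\mathsf d_p(m_t,\bar m_t;\mathcal P_t^-)\le\Delta_{t,p}\qquad\text{for all }p\ge1.\tag{7}$$

*Existence of a large admissible pair.* Let $t<T$, and define the uncovered mass
$$e_t=\sup_{v:\mathcal X\to[0,1]}\{\bar m_t(v)-b_t\mu(v)\}.$$
Write a superscript $X$ for the marginal on $\mathcal X$. Let $\theta(x)\in[0,1]$ be the density of $\bar m_t^X\wedge b_t\mu$ with respect to $\bar m_t^X$, and put $\sigma=\theta\bar m_t$. Then $\sigma^X\le b_t\mu$ and $|\sigma|=|m_t|-e_t$.

Using auxiliary randomness, form two collections of particles.

- Obtain $m^\circ$ from $m_t$ by retaining each group independently with probability $\theta(x)$, where $x$ is the group's state-action pair.
- Obtain $w^\circ$ by accepting each $x_i$ in $\mathcal D_t$ independently with probability $b_t^{-1}(d\sigma^X/d\mu)(x_i)$. For each accepted $x_i$, draw $g_i\sim\sigma(dg|x_i)$ and place $b_t$ particles at $(g_i,x_i)$.

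Both are $z_t$-granular with mean $\sigma$. In each cell of $\mathcal P_t$, delete particles from the larger collection until the counts agree.

Apply Lemma 4.6 to the pairs $(\sigma,m^\circ)$ and $(m^\circ,w^\circ)$. With probability at least $1-2e^{-u}$, the trimmed pair is admissible and has mass at least $|m^\circ|-\varepsilon_t\ge|\sigma|-2\varepsilon_t$. The algorithm maximizes mass, so
$$\mathsf s_t\le e_t+2\varepsilon_t.\tag{8}$$
This inequality does not involve the auxiliary randomness.

Let $\mathcal E$ be the event that (6) and (7) hold for all $t\le T$ and (8) holds for all $t<T$. Its probability is at least $1-4(T+1)e^{-u}$.

### C.2 Proof of Lemma 4.7

Define $\Gamma_tm=\int\operatorname{law}(g+\gamma^tZ(x))\,m(dg,dx)$. Let $\mathcal P$ be anchored at time $t$, and let $m,m'$ give equal mass to its cells. We claim that, for the values of $p$ in the lemma,
$$\mathcal W_p(\Gamma_tm,\Gamma_tm')\le2H\ell_t\,\mathsf d_p(m,m';\mathcal P).\tag{9}$$

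On a cell $Q$, write $g+\gamma^th_\omega(x)=g_Q+2\ell_tf_\omega(g,x)$, where
$$f_\omega=\tfrac12\big\{(g-g_Q)/\ell_t+\gamma^th_\omega/\ell_t\big\}\in\mathcal F.$$
In the unweighted case, (9) follows from subadditivity of $\mathcal W_p^p$ over $Q$ and $\omega$.

In the weighted case, take a 1-Lipschitz $\phi$ and set $\phi_Q(y)=\{\phi(g_Q+2\ell_ty)-\phi(g_Q)\}/(2\ell_t)$. The constants $\phi(g_Q)$ cancel, because $m(Q)=m'(Q)$ and $\int q_\omega(x)\Lambda(d\omega)=1$. Therefore
$$(\Gamma_tm-\Gamma_tm')(\phi)=2H\ell_t\int(m-m')\big(\phi_Q(f_\omega)\,q_\omega/H\big)\,\Lambda(d\omega).$$
The function inside belongs to $\mathcal F$, and $|(m-m')(f)|\le\mathsf d_1(m,m';\mathcal P)$ for every $f\in\mathcal F$. This proves (9) for $p=1$.

Let $\Theta_t$ be $\Gamma_tm_t$ plus an atom of mass $1/n$ at the value $g$ of each particle stopped before step $t$. This is a probability measure. We pass from $\Theta_t$ to $\Theta_{t+1}$ in four moves.

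1. Stopping moves mass $\mathsf s_t$ by at most $B\gamma^t$, at a cost in $\mathcal W_p$ of at most $B\gamma^t\mathsf s_t^{1/p}$.
2. Replacing $\Gamma_tm_t'$ by $\Gamma_tw_t$ costs at most $2H\ell_t\Delta_{t,p}$, by admissibility and (9).
3. Replacing $\Gamma_tw_t$ by $\Gamma_{t+1}\bar m_{t+1}$ costs at most $1/N$. By the Bellman equation, they differ only through rounding.
4. Replacing $\Gamma_{t+1}\bar m_{t+1}$ by $\Gamma_{t+1}m_{t+1}$ costs at most $2H\ell_{t+1}\Delta_{t+1,p}$, by (7) and (9).

Since $\boldsymbol\eta^\pi=\Gamma_0\bar m_0$, (7) and (9) also give $\mathcal W_p(\boldsymbol\eta^\pi,\Theta_0)\le2H\ell_0\Delta_{0,p}$. Finally, $\mathcal W_p(\Theta_T,\widehat{\boldsymbol\eta})\le B\gamma^T\le B/N$. The triangle inequality completes the proof. ∎

### C.3 Proof of Lemma 4.8

By (8), it suffices to bound $e_t$. Coverage gives $3\nu_t\le3\kappa B\gamma^{-t}\mu\le b_t\mu$. Fix $v:\mathcal X\to[0,1]$. Then $\bar m_{t+1}(v)=w_t(P^\pi v)$, and $P^\pi v$ also takes values in $[0,1]$.

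*Under Assumption 4.3(a).* Take $A=N$ and integrate over the level sets of $v$. By the choice of $k$, any $x,\tilde x$ from one cell satisfy
$$P^\pi v(x)\le e^{1/T}\{P^\pi v(\tilde x)+1/N\}.$$
Using $w_t(Q)\le m_t(Q)$, then (6) and $1/N\le\varepsilon_t$, we obtain
$$\bar m_{t+1}(v)\le e^{1/T}\Big\{\sum_{Q\in\mathcal P_t}m_t(Q)\inf_QP^\pi v+\frac1N\Big\}\le e^{1/T}\{\bar m_t(P^\pi v)+2\varepsilon_t\}.$$
Iteration gives $\bar m_t(v)\le e\{\nu_t(v)+2\sum_{j<t}\varepsilon_j\}$. Hence $e_t\le6\sum_{j<t}\varepsilon_j$.

*Under Assumption 4.3(b).* The function $h=P^\pi v/L$ lies in $\mathcal H$. For either partition $\mathcal P_t$ or $\mathcal P_t^-$, it is the difference of the two test functions $\frac12\{(g-g_Q)/\ell_t\pm h\}$. Admissibility, $m_t'\le m_t$ and (7) therefore give
$$\bar m_{t+1}(v)\le m_t(P^\pi v)+2L\Delta_{t,1}\le\bar m_t(P^\pi v)+4L\Delta_{t,1}.$$
Iteration gives $e_t\le4L\sum_{j<t}\Delta_{j,1}$. ∎

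## D Proof of Theorems 4.9 and 4.10 and Proposition 4.12

Since $u\ge2\log N$ and $N\ge8T$, the event $\mathcal E$ has probability at least $1-e^{-u/2}$. We work on $\mathcal E$.

The parameter choices give $\gamma^tz_t\le C(\log N)/N$ and $\gamma^tM_t\le C(\log N)^c$. So, for all $t\le T$,
$$\gamma^t\varepsilon_t\le\bar\varepsilon:=C(\log N)^c\sqrt{u/N}.$$
Using $\gamma^{tp}\le\gamma^t$ and $p\alpha_p\le1/2$, we also have
$$\gamma^t\Delta_{t,p}\le24\big\{\bar\varepsilon+C(\log N)^{3/2}N^{-p\alpha_p}\big\}^{1/p}\le C(\log N)^c\big\{N^{-\zeta}+(u/N)^{1/(2p)}\big\}.\tag{10}$$

Under Assumption 4.3(a), Lemma 4.8 gives
$$\gamma^t\mathsf s_t^{1/p}\le(\gamma^t\mathsf s_t)^{1/p}\le\{(6T+2)\bar\varepsilon\}^{1/p}.$$
Substitute this and (10) into Lemma 4.7, and use $\ell_t=2H\gamma^{t-1}$ and $T\le C\log N$. This proves Theorem 4.9. It also proves Theorem 4.10 for $p=1$ under (a).

Under Assumption 4.3(b), Lemma 4.8 gives $\gamma^t\mathsf s_t\le2\bar\varepsilon+4L\sum_{j<t}\gamma^j\Delta_{j,1}$. The same substitution proves Theorem 4.10 for $p=1$. The remaining values of $p$ follow from $\mathcal W_p^p\le(3B)^{p-1}\mathcal W_1$.

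For Proposition 4.12, Hölder's inequality bounds the error in $\mathrm{CVaR}_\tau$ by $\tau^{-1/p}\mathcal W_p$. Apply Theorem 4.9 with $p=1/(2\alpha_1)$, for which $\alpha_p=\alpha_1$. ∎

## E Proof of Theorem 4.11

*Step (i): A family of models.* Let $\rho$ be uniform on $[0,1]^D$ and $\mathcal A=\{0,1,2\}$. Actions $0$ and $1$ lead to the state $\mathbf 0$. Action $2$ leads to a state with density $\xi$.

At $\mathbf 0$, both policies choose action $0$. Elsewhere the target policy chooses action $1$, and the behavior policy chooses $1$ or $2$ with equal probability.

Actions $0$ and $2$ give reward zero. Action $1$ gives a reward with law $\lambda_{\vartheta(s)}$, where $\|\vartheta\|_\beta\le1/2$. We use three reward families:

- (R1) $\lambda_\theta$ is uniform on $[\theta-\frac12,\theta+\frac12]$.
- (R2) $\lambda_\theta$ is Bernoulli with mean $(1+\theta)/2$.
- (R3) $\lambda_\theta$ has density $1+\theta(2r-1)$ on $[0,1]$.

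Put $\chi=1-\gamma/2+\gamma\xi/2$ and $\varpi=2(1-\gamma)/(2-\gamma)$. Summing the occupancy series gives
$$\mu=\varpi\,\chi\otimes\mathrm{Unif}\{1,2\}+(1-\varpi)\delta_{(\mathbf 0,0)},\qquad d^\pi=(1-\gamma)\rho\otimes\delta_1+\gamma\delta_{(\mathbf 0,0)}.$$
Thus $d^\pi\le2\mu$. Every probability density $\chi\ge1-\gamma/2$ arises from some $\xi$.

The transitions do not depend on the state, so both parts of Assumption 4.3 hold. The models lie in the following classes.

- Under (R1), $\mathcal T^\pi\eta$ depends on $s$ only through a translation by $\vartheta(s)$ at action $1$. Under (R2) with constant $\vartheta$, it does not depend on $s$. These models lie in $\mathfrak M_1$.
- Under (R2), the return at each action has at most two atoms, with fixed locations and weights affine in $\vartheta(s)$. These models lie in $\mathfrak M_2$.
- Under (R3), $\lambda_\theta$ has quantile function $2\tau/\{1-\theta+\sqrt{(1-\theta)^2+4\theta\tau}\}$, which is smooth on $[-\frac12,\frac12]\times[0,1]$. The return at action $2$ is $\gamma$ times a draw from $\lambda_{\int\vartheta\xi}$. These models lie in $\mathfrak M_3$.

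The estimand is $\int\lambda_{\vartheta(s)}ds$. Suppose $\int\vartheta\ge\theta$ in one model and $\int\vartheta\le-\theta$ in another. Then the two estimands are at $\mathcal W_p$ distance at least
$$\theta/3\ \text{ under (R1) or (R3)},\qquad \theta^{1/p}\ \text{ under (R2)}.\tag{11}$$
The first bound follows by comparing means.

The data can be simulated, without knowledge of $(\xi,\vartheta)$, from $2N$ independent draws. These are $N$ pairs $(s,r)$ with $s\sim\chi$ and $r\sim\lambda_{\vartheta(s)}$, and $N$ states with density $\xi$. It suffices to prove the lower bounds given these draws.

*Step (ii): The parametric term.* Take $\xi\equiv1$ and $\vartheta\equiv\pm\theta$ with $\theta=1/(8\sqrt N)$. Under (R2) or (R3), the chi-squared divergence between the two reward laws is at most $8\theta^2$. The Kullback–Leibler divergence between the samples is therefore at most $1/8$, and their total variation distance is at most $1/4$.

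An estimate with error below half the separation (11) identifies the sign. So under one of the two models, the error is at least half that separation with probability at least $3/8$.

*Step (iii): Priors with matching moments.* Let $\ell=\lceil\log N\rceil$ and $c_i=\binom{2\ell}{\ell+i}/\binom{2\ell}{\ell}\in(0,1]$ for $1\le i\le\ell$. A finite difference of order $2\ell$ annihilates polynomials of lower degree. Applied to $i\mapsto i^{2j}$ on $\{-\ell,\dots,\ell\}$, this gives
$$\sum_{i=1}^\ell(-1)^{i-1}c_i\,i^{2j}=\begin{cases}1/2,&j=0,\\0,&1\le j<\ell.\end{cases}$$
Draw $I\in\{1,\dots,\ell\}$ with probabilities proportional to $c_i$. Set $V=I^2$ and $\sigma=\pm(-1)^{I-1}$, where the sign $\pm$ distinguishes the two priors. Then
$$\mathbb E_\pm[\sigma V^j]=0\quad(1\le j<\ell),\qquad \pm\mathbb E_\pm\sigma\ge1/(2\ell).\tag{12}$$

Divide the state space into $K=\lceil N^{1/D}\rceil^D$ equal cubes. Inside each, take a concentric cube of relative volume $\epsilon=\gamma/(2\ell^2)$, which has side $\varrho=(\epsilon/K)^{1/D}$. Give cube $i$ an independent copy $(V_i,\sigma_i)$.

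Set $\chi=V_i$ on the inner cube, and $\chi=(1-\epsilon V_i)/(1-\epsilon)$ on the rest of cube $i$. Then $\chi\ge1-\gamma/2$. Each of the $K$ cubes has mass exactly $1/K$ under both $\chi$ and $\xi$.

Fix a nonzero smooth bump $\psi\ge0$ with compact support in $(0,1)^D$, and let $\psi_i$ be its rescaling to the $i$th inner cube. Put $\vartheta=c_*\varrho^\beta\sum_i\sigma_i\psi_i$. The supports are disjoint, so $\|\vartheta\|_\beta\le1/2$ for a small constant $c_*$.

By (12) and Chebyshev's inequality, with prior probability tending to one,
$$\pm\int\vartheta\ \ge\ \frac{c_*\varrho^\beta\epsilon\int\psi}{4\ell}\ \ge\ c''N^{-\zeta}(\log N)^{-3-2\zeta}=:\theta_N\tag{13}$$
for a constant $c''>0$.

*Step (iv): Indistinguishability.* The cube labels of the $2N$ draws are independent and uniform, whatever the parameters. Condition on them.

The law of one draw in cube $i$ is then an affine function of $(V_i,\sigma_iV_i)$, with fixed signed measures as coefficients. Indeed, $\sigma_i$ takes only two values, and it matters only on the inner cube, where $\chi=V_i$.

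If cube $i$ holds fewer than $\ell$ draws, their joint law is a linear combination of the monomials $V_i^j$ with $0\le j<\ell$ and $\sigma_iV_i^j$ with $1\le j<\ell$. By (12), its average is the same under the two priors. The parameters of different cubes are independent. So the total variation distance between the two mixtures is at most the probability that some cube holds $\ell$ or more draws. This probability is at most
$$K\binom{2N}\ell K^{-\ell}\le K(2e/\ell)^\ell\to0.$$

The testing argument of Step (ii), together with (13), now gives a model under which the error is at least half the separation (11), with $\theta=\theta_N$, with probability at least $1/2-o(1)$.

*Step (v): Conclusion.* For $\mathfrak M_1$, use Step (iv) with (R1) if $\zeta\le1/(2p)$, and Step (ii) with (R2) otherwise. For $\mathfrak M_2$ use (R2), and for $\mathfrak M_3$ use (R3). In these two cases apply Step (iv) if $\zeta\le1/2$ and Step (ii) otherwise. Whenever Step (iv) is used, $3+2\zeta\le4$. ∎

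## F Further Discussions on Assumptions

### F.1 Comparison with Kuang et al. (2026)

Their coverage condition bounds the $L_{2p}(d^\pi)$ norm of $x\mapsto\mathcal W_p(\eta(x),\mathcal T^\pi\eta'(x))$ by $C_\mu$ times its $L_{2p}(\mu)$ norm, for all kernels $\eta,\eta'$. Taking $\eta(x)$ to be $\mathcal T^\pi\eta'(x)$ translated by $\mathbf 1_E(x)$ gives $d^\pi(E)\le C_\mu^{2p}\mu(E)$. The converse is immediate.

There is also a reason to drop smoothness in $\tau$ from completeness: without a bound on the network weights, the joint version cannot hold literally. Consider the one-unit network $-F\max\{1-\tau/\epsilon,0\}$, and let $r_0$ be the essential infimum of the reward at $x$. After one Bellman step, the quantile tends to $r_0-\gamma F$ as $\tau\downarrow0$, and is at least $r_0$ at $\tau=2\epsilon$. Since $\epsilon$ is arbitrary, no common Hölder bound in $\tau$ exists. Definition 4.4 avoids this obstruction, as Section E shows.

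Proposition 4.5 uses completeness over the whole network class. We do not derive Assumption 4.3 from smoothness of the DQPOPE iterates alone.

### F.2 Proof of Proposition 4.5

*Smooth returns.* Let $\mathcal Q$ be the set of kernels supported in $[-B,B]$ whose left-continuous quantile function satisfies $\|f(\cdot,\tau)\|_\beta\le H$ for all $\tau$.

The set $\mathcal Q$ is closed under weak convergence at every $x$. To see this, note that the Hölder ball is convex, and is closed under pointwise limits by the Arzelà–Ascoli theorem. The averages $\epsilon^{-1}\int_{\tau-\epsilon}^\tau f(\cdot,v)\,dv$ lie in this ball, and they converge pointwise when the kernels converge weakly. Letting $\epsilon\downarrow0$ for the limit kernel proves the claim.

Take $\eta\in\mathcal Q$ with quantile function $f$. The function
$$(x,\tau)\mapsto\int_0^1f(x,(1-\epsilon)\tau+\epsilon v)\,dv$$
is continuous, nondecreasing in $\tau$ and bounded by $B$. For each $x$, it tends to $f(x,\tau)$ for almost every $\tau$ as $\epsilon\downarrow0$.

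Linear interpolation on the Freudenthal triangulation of a fine grid approximates this function uniformly, and preserves both the bound and the monotonicity. Every continuous piecewise linear function is a ReLU network (Arora et al., 2018, Theorem 2.1). So $\eta$ is a pointwise weak limit of kernels whose quantile functions are networks bounded by $B$.

By state-completeness, $\mathcal T^\pi$ sends these kernels into $\mathcal Q$. By dominated convergence, it preserves pointwise weak limits. Hence $\mathcal T^\pi\mathcal Q\subset\mathcal Q$. Since $\delta_0\in\mathcal Q$ and $(\mathcal T^\pi)^j\delta_0\to\eta^\pi$, we conclude that $\eta^\pi\in\mathcal Q$.

*Regular transitions.* Let $x=(s,a)$, $\tilde x=(\tilde s,a)$ and $\delta=\sqrt DH\|s-\tilde s\|_2^{\beta\wedge1}$. Take a network $v:\mathcal X\to[0,1]$ and put $Y=R+\gamma Fv(X')$.

Apply state-completeness to the quantile function $Fv(x)$. The quantiles of $Y$ at $x$ and at $\tilde x$ then differ by at most $\delta$. Hence $\mathbb E_xe^{\lambda Y}\le e^{\lambda\delta}\mathbb E_{\tilde x}e^{\lambda Y}$ for $\lambda\ge0$. Taking $v=0$ and exchanging $x$ and $\tilde x$ gives $\mathbb E_{\tilde x}e^{\lambda R}\le e^{\lambda\delta}\mathbb E_xe^{\lambda R}$.

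Put $A=e^{\lambda\gamma F}$. Since $R$ and $X'$ are conditionally independent, the two inequalities yield
$$\mathbb E_xA^{v(X')}\le A^{2\delta/(\gamma F)}\,\mathbb E_{\tilde x}A^{v(X')}.$$
Networks with values in $[0,1]$ approximate $\mathbf 1_E$ in $L_1$ of any finite Borel measure, so this also holds for $v=\mathbf 1_E$. Consequently
$$A\,P^\pi(E|x)\le A^{2\delta/(\gamma F)}\{1+A\,P^\pi(E|\tilde x)\}.$$
Dividing by $A$ gives Assumption 4.3(a). ∎

### F.3 Examples

**Smooth rewards and transition densities.** Let $R=r(x,\epsilon)$ for a noise variable $\epsilon$, and let the next state have density $p(s'|x)$. Suppose $\|r(\cdot,\epsilon)\|_\beta$ and $\|p(s'|\cdot)\|_\beta$ are uniformly bounded. Then Assumption 4.3(b) holds for every target policy.

For Assumption 4.2, take $\omega=(\epsilon,s',y)$, with $s'$ uniform and $y$ a return started from $s'$. Set $h_\omega=r(\cdot,\epsilon)+\gamma y$ and $q_\omega=p(s'|\cdot)$. Under coverage, Theorem 4.10 applies, including to deterministic rewards.

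**Smooth stable dynamics.** Keep these rewards, and let the policy draw actions independently of the state. Suppose $S'=\Phi(s,a,\epsilon')$, where $\Phi$ is a uniform contraction in $s$ with bounded derivatives up to order $\lceil\beta\rceil$.

For fixed noise and actions, the chain rule and induction on the order of differentiation bound the derivatives of $s\mapsto S_t$ uniformly in $t$. The return is then a random function of $s$ with bounded Hölder norm, so Assumption 4.2 holds in unweighted form. If the log transition density is uniformly Lipschitz in $s$ and coverage holds, Theorem 4.9 applies.

## G Supporting Lemmas

**Lemma G.1** (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $0<\epsilon\le1$, the unit $\beta$-Hölder ball on a fixed cube in $\mathbb R^D$ has an $\epsilon$-net in the supremum norm of log-cardinality at most $c\,\epsilon^{-D/\beta}$. The constant $c$ depends only on $\beta$, $D$ and the cube.

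**Lemma G.2** (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10). Let $Y_i\in[0,z]$ be independent with $\sum_i\mathbb EY_i\le1$, so that $\sum_i\mathbb EY_i^2\le z$. For every $v>0$, with probability at least $1-2e^{-v}$,
$$\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le\sqrt{2zv}+zv.$$
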